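# Rested MAB with Linear Drift Across Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits in which each pull shifts the expected rewards linearly along the edges of an influence graph. For every nonempty graph on $K\ge3$ arms along whose edges rewards may rise, we prove that the minimax policy regret is
$$\tilde\Theta\Big(\min\Big\{T,\ \Big(\sum_j d_j^{1/3}\Big)^{3/5}T^{4/5}+K^{1/3}T^{2/3}\Big\}\Big),$$
where $d_j$ is the out-degree of arm $j$. We classify all sign-constrained graphs by their regret exponent, which is $1/2$, $2/3$ or $4/5$, and we give a near-optimal algorithm for unknown sparse graphs. For two arms we classify all polytopes of drift matrices. Exactly five exponents occur: $1/3$, $1/2$, $2/3$, $3/4$ and $4/5$.

## 1 Introduction

In the multi-armed bandit (MAB) problem, a learner repeatedly selects one of $K$ arms and sees the reward of that arm only. The classical theory takes the reward distributions to be fixed. The optimal regret over $T$ rounds is then $\Theta(\sqrt{KT})$ (see Lattimore and Szepesvári, 2020).

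In a rested MAB, the mean of an arm depends on how often it has been pulled, and the direction of the change appears to matter a great deal. For *rotting* (decreasing) rewards the regret remains $\tilde O(\sqrt{KT})$ (Seznec et al., 2019). For *rising* rewards, Amichay and Mansour (2025) showed that even a linear drift raises it to $\tilde\Theta(K^{3/5}T^{4/5})$.

Both results assume that a pull changes only the arm that was pulled. This fails in many of the motivating applications. Training on one task improves related tasks, and recommending one item reduces interest in similar items. We therefore study *linear cross drift*. After $N_j$ pulls of each arm $j$, the mean of arm $i$ is
$$b_i+\frac1T\sum_jA_{ij}N_j .$$
A diagonal $A$ gives rested linear drift. If each row of $A$ is constant, we get restless linear drift.

Cross drift brings three difficulties. The optimal policy may use several arms, in a particular order. Measuring one arm moves the others. Finally, the counts only grow, so no experiment can be repeated from the same state.

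We ask which structures of $A$ make drift costly, and how costly. Our benchmark is the best sequence of arms, so regret means policy regret (Arora et al., 2012).

### 1.1 Our results

Let $\rho(G)=\sum_jd_j^{1/3}$, where $d_j$ is the number of arms that arm $j$ may influence in the graph $G$.

- **A tight rate for every graph.** Let $K\ge3$ and let $G$ have an edge. If the influences are nonnegative, or of unknown sign, the minimax regret is $\tilde\Theta(\min\{T,\rho^{3/5}T^{4/5}+K^{1/3}T^{2/3}\})$ (Theorems 1 and 4). The graph of $K$ loops gives the rate of Amichay and Mansour. The complete graph gives $(KT)^{4/5}$, so $K^2$ unknown slopes cost a factor $K^{1/5}$ more than $K$ slopes.
- **A classification of signed graphs.** When the signs of the influences are prescribed, the exponent of $T$ is $1/2$, $2/3$ or $4/5$, and it can be read off the graph (Corollary 1). Rising rewards are not needed for $T^{4/5}$. One rotting arm that also depletes another arm is enough.
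- **Unknown graphs.** One algorithm, given only $K$ and $T$, has regret $\tilde O(K^{2/5}(K+\|A\|_0)^{1/5}T^{4/5})$, where $\|A\|_0$ counts nonzero entries (Theorem 3). Up to logarithms, this is minimax optimal at every sparsity level between $K$ and $K^2$.
- **All linear constraints, for two arms.** For every polytope of $2\times2$ drift matrices we determine the exponent by an explicit rule (Theorem 6). Five exponents occur.

### 1.2 Related Works

**Rested MAB.** Monotone rested bandits were studied by Heidari et al. (2016) and Levine et al. (2017). Seznec et al. (2019, 2020) settled the rotting case, and Section 3.1 adapts their index and its analysis. Concave rising rewards can force linear regret (Metelli et al., 2022; Fiandri et al., 2024). Our starting point is Amichay and Mansour (2025). We take from them the explore-then-exploit scheme and the observation that a delayed commitment is itself costly.

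**Interacting arms.** In graph-triggered bandits (Genalti et al., 2024), a pull advances the neighboring arms along concave curves. That model contains the concave rested one, so its worst-case regret is linear. The influential bandits of Sato and Ito (2025) have our dynamics, with $-A$ symmetric and positive semidefinite. Their noise is of the size of the drift of a single pull, which is $1/T$ on our scale, and they obtain regret $O(K\log T)$ on that scale. We treat constant noise and general matrices. Tallying bandits (Malik et al., 2022) depend on counts within a bounded window, whereas our effects are permanent.

**Classifications and techniques.** Regret exponents have been classified for partial monitoring (Bartók et al., 2014) and for feedback graphs (Alon et al., 2015; Cesa-Bianchi et al., 2026). There the structure describes what an action reveals, while here it describes what an action changes. Section 4 uses the hashing idea of Count Sketch (Charikar et al., 2002). Hiding a spike in a Gaussian background, as we do in Section 5, is familiar from sparse recovery (Price and Woodruff, 2013). The new ingredient there is a bound on the information available along a monotone path.

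## 2 Problem Setting and Preliminaries

**MAB with linear cross drift.** An instance is a pair $b\in[-1,1]^K$, $A\in[-1,1]^{K\times K}$. Let $N(t)$ be the vector of pull counts before round $t$. Pulling arm $i$ in round $t$ yields
$$b_i+(AN(t))_i/T+\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. The horizon $T$ is known. We assume that $2\le K\le T$ and that $T$ exceeds a large constant. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln T$, and $\|\cdot\|_\infty$ is the largest absolute entry.

**Policies and regret.** The value of a sequence of arms $a=(a_1,\dots,a_k)$, $k\le T$, is
$$V(a)=\sum_tb_{a_t}+\frac1T\sum_{s<t}A_{a_ta_s}.\tag{1}$$
Let $V^*$ be the largest value of a sequence of length $T$. The regret of such a sequence is $V^*-V(a)\le4T$, and the regret of a policy is the expected regret of the sequence it plays. For a set $\mathcal A$ of matrices, $\Re^*(\mathcal A)$ is the minimax regret over all $b$ and all $A\in\mathcal A$. We place no limit on computation.

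**Influence graphs.** A *signed influence graph* $G$ is a directed graph on the arms, with loops allowed, whose edges are labeled $+$, $-$ or $\pm$. These labels on an edge $j\to i$ require $A_{ij}$ to lie in $[0,1]$, $[-1,0]$ or $[-1,1]$, respectively. If there is no edge then $A_{ij}=0$. We write $\Re^*(G)$ for the minimax regret of this set of matrices.

**Notation.**

- $d_j$ is the out-degree of $j$, where a loop counts once, and $\rho(G)=\sum_jd_j^{1/3}$.
- $G^+$ is the subgraph of edges labeled $+$ or $\pm$.
- $\Delta$ is the largest number of non-loop edges entering one vertex.
- $G$ is *postponable* if $G^+$ has no edges and no vertex has both a loop and an edge to another vertex.

**Lemma 1.** *Inserting or deleting one entry changes the value of a sequence by at most $2$. Suppose the learner makes $n$ arbitrary pulls and then plays the first $T-n$ entries of a sequence that is optimal for $(\hat b,\hat A)$. The resulting sequence has regret at most*
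$$4n+2T\|\hat b-b\|_\infty+T\|\hat A-A\|_\infty .$$

*Proof.* An entry appears in one term of the first sum in (1) and in fewer than $T$ terms of the second. Replacing $(b,A)$ by $(\hat b,\hat A)$ changes any value by at most $T\|\hat b-b\|_\infty+\frac T2\|\hat A-A\|_\infty$. So the sequence that is optimal for the estimates has regret at most twice this amount. The played sequence is obtained from it by $n$ deletions and $n$ insertions. ∎

**Probes.** Our measurements use a second difference, which cancels the drift caused by measuring. Let $W$ be a set of arms, $q\ge1$ an integer, and $u$ a nonnegative integer vector. A *block* pulls each arm of $W$ exactly $q$ times, in a fixed order. $\mathrm{Probe}(W,q,u)$ plays two blocks, then pulls each arm $j$ exactly $u_j$ times, and then plays a third block. For $i\in W$ it returns
$$Z_i=Y_i^{(3)}-2Y_i^{(2)}+Y_i^{(1)},$$
where $Y_i^{(k)}$ is the average reward of arm $i$ in block $k$.

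**Lemma 2.** *The probe takes $3q|W|+\|u\|_1$ rounds. Given the past, $Z_i\sim\mathcal N((Au)_i/T,\ 6/q)$.*

*Proof.* Let $p$ be the count vector of one block. At corresponding rounds of the three blocks, the counts are $N$, $N+p$ and $N+2p+u$. Their second difference is $u$. The variance is $(1+4+1)/q$. ∎

## 3 Algorithm for MAB with Linear Cross Drift

The algorithm estimates $A$ one column at a time and then commits.

To estimate column $j$, we pull arm $j$ for $m$ rounds and measure each of its $d_j$ out-neighbors with blocks of $q$ pulls. This takes about $m+d_jq$ rounds and gives an error of about $T/(m\sqrt q)$. For a given error, the best choice has $m$ proportional to $d_j^{1/3}$. This is where $\rho$ comes from.

**Algorithm 1: Probe and Commit**

Set $\ell_K=\ln(2K)$ and $M=T^{4/5}\rho(G)^{-2/5}\ell_K^{1/5}$.

1. Pull each arm $q_0=\lceil(T/K)^{2/3}\ell_K^{1/3}\rceil$ times. Let $\hat b_i$ be the average reward of arm $i$.
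2. For each $j$ with $d_j\ge1$, set $m_j=\lceil Md_j^{1/3}\rceil$ and $q_j=\lceil Md_j^{-2/3}\rceil$. Run $\mathrm{Probe}(\{i:j\to i\},q_j,m_je_j)$ and set $\hat A_{ij}=TZ_i/m_j$. Set $\hat A_{ij}=0$ on non-edges.
3. Play a sequence that is optimal for $(\hat b,\hat A)$ until time runs out.

**Theorem 1.** *For every signed influence graph with at least one edge, Algorithm 1 has regret*
$$O\big(\rho(G)^{3/5}T^{4/5}\ell_K^{1/5}+K^{1/3}T^{2/3}\ell_K^{1/3}\big).$$

*Proof.* The bound is trivial if $\rho>T^{1/3}$. Otherwise $M\ge T^{2/3}\ge\rho^2\ge d_j^{2/3}$, so rounding at most doubles $m_j$ and $q_j$. Steps 1 and 2 then take $n\le Kq_0+8M\rho$ rounds, which is within the claimed bound. If $n>T$ we are done.

By Lemma 2, each estimated entry has a centered Gaussian error with variance $6T^2/(m_j^2q_j)\le6T^2/M^3$. Each $\hat b_i$ has bias at most $Kq_0/T$ and variance $1/q_0$. The standard bound on a maximum of Gaussians gives
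$$\mathbb E\|\hat A-A\|_\infty=O\big(T\sqrt{\ell_K}/M^{3/2}\big),\qquad \mathbb E\|\hat b-b\|_\infty=O\big(Kq_0/T+\sqrt{\ell_K/q_0}\big).$$
Now apply Lemma 1. ∎

### 3.1 Postponing harmful arms

In a postponable graph, call an arm *harmful* if it has an edge to another arm. A harmful arm does not affect itself, so we can sample it briefly and move its remaining pulls to the end.

**Algorithm 2: Postpone**

Set $c(h)=\sqrt{8\ln T/h}$. If $\Delta\ge1$, set $m=\lceil(T/\Delta)^{2/3}(\ln T)^{1/3}\rceil$.

1. Repeat $T$ times:
   - Select an arm with the largest index $\min_h\{(\text{average of its last }h\text{ records})+c(h)\}$. An arm with no records has index $\infty$.
   - If the selected arm $j$ is harmful and has already been pulled $m$ times, skip the pull and record the average $\hat b_j$ of those $m$ rewards. Otherwise pull it and record the reward.
2. Spend the unused rounds on the harmful arm with the largest $\hat b_j$, among those pulled $m$ times.

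**Theorem 2.** *If $G$ is postponable, Algorithm 2 has regret $O\big((\Delta\ln T)^{1/3}T^{2/3}+\sqrt{KT\ln T}\big)$.*

*Proof.* Let $\nu_i(k)=b_i+A_{ii}(k-1)/T$ be the means in the *ideal* instance, which has no cross drift. They are non-increasing in $k$, and constant for harmful arms. Since $A\le0$, the ideal optimum is at least $V^*$.

With probability at least $1-2/T$, the average noise over every $h$ consecutive pulls of every arm is at most $c(h)$ in absolute value. Assume this event. During Step 1, cross drift lowers any mean by at most $\Delta m/T$. Put $\zeta=\Delta m/T+c(m)$, or $\zeta=0$ if $\Delta=0$. Then $|\hat b_j-b_j|\le\zeta$. Also, the average of any $h$ consecutive records of arm $i$ is within $\zeta+c(h)$ of the corresponding average of $\nu_i$.

Suppose arm $i$ is selected $k_i$ times, and let $\lambda=\max_i\nu_i(k_i+1)$. No unselected entry exceeds $\lambda$, so the ideal optimum is at most $T\lambda+\sum_i\sum_{k\le k_i}(\nu_i(k)-\lambda)_+$. The ideal regret of the selections is therefore at most
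$$\sum_i\sum_{k\le k_i}(\lambda-\nu_i(k))_+ .\tag{2}$$

The arm attaining $\lambda$ always has index at least $\lambda-\zeta$, and hence so does every selected arm. Suppose arm $i$ has $h+1$ positive terms in (2). They are its last ones. If $h\ge1$, its index just before its last selection shows that the first $h$ of these terms average at most $2\zeta+2c(h)$. The last term is at most $3$. By Cauchy–Schwarz, (2) is $O(\zeta T+\sqrt{KT\ln T})$.

Finally, each pull in Step 1 earns at least its ideal mean minus $\zeta$. Each skipped pull of $j$ is replaced in Step 2 by a pull with mean at least $b_j-3\zeta$. Substituting $m$ completes the proof. ∎

## 4 Instance Dependent Upper Bound for an Unknown Graph

Now nothing is known about $A$. We hash the columns into buckets and probe one bucket at a time. In a sparse row, an entry rarely shares its bucket with another nonzero entry.

We also need to recognize when an estimate is good. For this we subtract the measurement of a second bucket, which makes the error symmetric for every $A$. If most repetitions then agree, they must agree on the true value.

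**Algorithm 3: Sketch and Commit**

Set $L=\lceil96\ln T\rceil$, and let $W$ be the set of all arms.

1. Compute $\hat b$ as in Algorithm 1.
2. For $s=K,2K,4K,\dots$, set $m=\lceil s^{1/5}K^{-3/5}T^{4/5}\rceil$, $q=\lceil Km/s\rceil$ and $\epsilon=14Km/T$. Make $\lceil\log_2K\rceil$ of the following passes, and go to Step 3 as soon as $W$ is empty.
   - Set $B=\lceil64s/|W|\rceil$. Repeat $L$ times: assign each arm $j$ an independent uniform bucket $\pi(j)\in\mathbb Z_B$, and for each bucket $k$ run $\mathrm{Probe}(W,q,m\mathbf 1_{\pi^{-1}(k)})$, with output $Z^k$. This repetition estimates $A_{ij}$ by $\frac Tm\big(Z_i^{\pi(j)}-Z_i^{\pi(j)+1}\big)$.
   - Remove $i$ from $W$ if, for every $j$, some interval of length $2\epsilon$ contains at least $3L/4$ of the estimates of $A_{ij}$. Let $\hat A_{ij}$ be the midpoint of such an interval.
3. Play a sequence that is optimal for $(\hat b,\hat A)$ until time runs out.

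**Theorem 3.** *On every instance, Algorithm 3 has regret $O(K^{2/5}S^{1/5}T^{4/5}\ln^2T)$, where $S=K+\|A\|_0$.*

*Proof.* We may assume $K^2S\le T$. Fix a pass, a row $i\in W$ and a column $j$. Given the past, the $L$ estimates are independent. By Lemma 2, each has error
$$\sum_{k\ne j}A_{ik}\big(\mathbb 1[\pi(k)=\pi(j)]-\mathbb 1[\pi(k)=\pi(j)+1]\big)$$
plus independent centered Gaussian noise. The noise has variance $12T^2/(m^2q)\le12(Km/T)^2\le\epsilon^2/16$.

*Accepted estimates are accurate.* The error is symmetric and has no atoms. By Hoeffding's inequality, the probability that $3L/4$ estimates lie on one side of $A_{ij}$ is at most $2e^{-L/8}$. Outside this event, any accepted interval contains $A_{ij}$, so $|\hat A_{ij}-A_{ij}|\le\epsilon$.

*Sparse rows are accepted.* Suppose row $i$ has at most $B/32$ nonzero entries. The displayed sum is nonzero with probability at most $1/16$. The noise exceeds $\epsilon$ in absolute value with probability at most $1/16$. So at least $3L/4$ estimates lie within $\epsilon$ of $A_{ij}$, except with probability $e^{-L/32}$.

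There are at most $T$ passes and $K^2\le T$ entries. Hence none of these failures occurs, with probability at least $1-3/T$. Once $s\ge\|A\|_0$, fewer than $|W|/2$ rows have more than $B/32\ge2s/|W|$ nonzero entries. Each pass then removes more than half of $W$, so Step 2 ends with some $s\le2S$.

For these values of $s$ we have $s\le Km$, so one repetition takes $Km+3qB|W|=O(Km)$ rounds. Summing over $s$, Step 2 takes $O(K^{2/5}S^{1/5}T^{4/5}\ln^2T)$ rounds. If time runs out first, the bound is trivial. Otherwise $T\|\hat A-A\|_\infty=O(K^{2/5}S^{1/5}T^{4/5})$, and Lemma 1 completes the proof. ∎

A graph with all out-degrees equal to $d$ has $Kd$ edges and $\rho^{3/5}=K^{2/5}(Kd)^{1/5}$. Theorem 4 below therefore shows that this bound is tight up to logarithms.

## 5 Lower Bound for MAB with Linear Cross Drift

Amichay and Mansour perturb one slope of an otherwise known instance. Up to logarithms, this cannot prove more than $K^{3/5}T^{4/5}$. The learner could subtract the known part and apply Algorithm 3 to the single remaining entry. We instead hide the perturbed entry among many small random ones. We then show that a learner whose counts only increase cannot separate them quickly.

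We use the standard reduction to testing. Fix a policy and two priors on instances. Suppose the two laws of the history, up to a stopping time, have total variation distance at most $1/2$. By Pinsker's inequality, a KL divergence of at most $1/2$ suffices. Suppose also that an event of this history forces regret at least $r$ under one prior, and its complement forces regret at least $r$ under the other. Then the two expected regrets sum to at least $r/2$, so the policy has regret at least $r/4$ on some instance.

The next lemma describes two kinds of decision that cannot be delayed. Split the arms into two groups. For a sequence of length $T$, let $y$ and $z$ count the pulls from the first and second group. Let $I$ count the pairs in which a first-group pull precedes a second-group pull.

**Lemma 3.** *Let $0<\eta\le1/2$, let $n\le T$ be a positive integer, and put $\epsilon=n/T$.*

*(a) Fork. Suppose every sequence has regret at least $\eta(yz+\epsilon z^2)/T-1$ under one prior, and at least $\eta(yz+\epsilon y^2)/T-1$ under the other. If for every policy the laws of the first $n$ rounds are within total variation $1/2$, then $\Re^*\ge\eta n/16-1$.*

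*(b) One-way door. Let $n\le\eta T/2$. Suppose every sequence has regret at least $\epsilon z$ under one prior, and at least $\eta I/T+\epsilon(3\eta T-z)_+$ under the other. If for every policy the laws of the history up to the $n$-th first-group pull are within total variation $1/2$, then $\Re^*\ge\eta^2n/4$.*

*Proof.* (a) Use the event that at least half of the first $n$ pulls are from the second group. On it, $z\ge n/2$. If $z\le T/2$ then $yz/T\ge n/4$, and otherwise $\epsilon z^2/T\ge n/4$. The complement is symmetric.

(b) Use the event that the $n$-th first-group pull occurs by round $\eta T$. Off this event, $z\ge\eta T-n\ge\eta T/2$, so the first regret is at least $\eta n/2$. On it, either $z\le2\eta T$ or $I\ge\eta nT$. In both cases the second regret is at least $\eta^2n$. ∎

For a matrix $X$ with singular values $s_r$, let $D(X)=\sum_rs_r^2/(1+s_r^2)$ be its effective dimension. A monotone path has small effective dimension, however many coordinates it has.

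**Lemma 4.** *Let $X$ have rows $0\le x_1\le\dots\le x_p$ (coordinatewise), with $\|x_p\|_1\le\ell$. Then $D(X)\le2(p\ell^2)^{1/3}$.*

*Proof.* Assume $\ell>0$ and let $k=\lceil(p\ell^2)^{1/3}\rceil$. Split $[0,\ell]$ into $k$ equal intervals, and group the rows by their $\ell_1$ norm. Replace the rows of the first group by zero, and the rows of each other group by the first row of that group. The new matrix has rank at most $k-1$.

If $0\le x'\le x$, then $\|x-x'\|_2\le\|x\|_1-\|x'\|_1$. So each row has moved by at most $\ell/k$. By the Eckart–Young theorem, $\sum_{r\ge k}s_r^2\le p\ell^2/k^2$. Thus $D(X)\le k-1+p\ell^2/k^2\le2(p\ell^2)^{1/3}$. ∎

**Theorem 4.** *If $K\ge3$ and $G^+$ has an edge, then*
$$\Re^*(G)=\Omega\Big(\min\Big\{T,\ \frac{\rho(G^+)^{3/5}T^{4/5}}{\ln K}+K^{1/3}T^{2/3}\Big\}\Big).$$

*Proof.* **Step 1: a regular subgraph.** We find a *spare* arm and a set $F$ of edges of $G^+$ that avoids it, with two properties. Here $J$ is the set of tails of $F$.

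- Either $F$ consists of loops, or none of its heads is in $J$.
- Each $j\in J$ has exactly $d$ outgoing edges in $F$, and $\rho_F:=|J|d^{1/3}=\Omega(\rho(G^+)/\ln K)$.

The cube root is subadditive, so either the loops or the non-loop edges of $G^+$ form a graph with $\rho\ge\rho(G^+)/2$. In the first case, take a spare arm without a loop if there is one, and any arm otherwise. At least $2/3$ of the loops remain.

In the second case, choose the spare arm uniformly, and color the other arms red or blue by fair coins. Keep the edges from red to blue. Each non-loop edge is kept with probability $(1-2/K)/4\ge1/12$. Since $x^{1/3}\ge x/k^{2/3}$ for $0\le x\le k$, some outcome keeps at least $1/12$ of $\rho$. Delete edges so that each nonzero out-degree is rounded down to a power of two. Then keep the degree class that contributes most to $\rho$.

**Step 2: a fork.** Put $\kappa=1/2$ if $F$ consists of loops, and $\kappa=1/4$ otherwise. Consider instances of the following form.

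- The matrix $A$ is nonnegative and supported on $F$, with largest entry $\bar a$.
- The spare arms (Step 5 uses several) have largest intercept $\kappa\beta$, where $\beta\ge1/3$.
- All other intercepts are zero.

Let the spare arms be the second group. By (1), every sequence satisfies
$$V\le\kappa(\beta z+\bar ay^2/T).$$
Moreover, $V^*\ge\max\{\kappa\beta T,\ \kappa\bar aT-1\}$. The second value is attained by playing the best loop throughout, or by playing the tail and then the head of the best edge for half the time each.

If $\bar a\le\beta-\epsilon$, the regret is therefore at least $\kappa(\beta yz+\epsilon y^2)/T$. If $\bar a\ge\beta+\epsilon$, it is at least
$$\kappa z(\bar a-\beta+\bar ay/T)-1\ \ge\ \kappa(\beta yz+\epsilon z^2)/T-1 .$$
This is a fork with $\eta=1/12$.

**Step 3: the priors.** Set $\beta=1/2$ and $\Lambda=\sqrt{2\ln(16K^2)}$. Let
$$n=\Big\lfloor\min\Big\{\frac T6,\ \frac{\rho_F^{3/5}T^{4/5}}{20\Lambda^{4/5}}\Big\}\Big\rfloor,\qquad\epsilon=\frac nT,\qquad\sigma=\frac\epsilon\Lambda .$$
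Under the null prior, the entries on $F$ are independent $\mathcal N(1/2-2\epsilon,\sigma^2)$. The planted prior adds $4\epsilon$ to one uniformly chosen edge of $F$.

With probability at least $7/8$, all the Gaussian deviations are at most $\epsilon$ in absolute value. On this event the entries lie in $[0,1]$. Also $\bar a\le\beta-\epsilon$ under the null prior, and $\bar a\ge\beta+\epsilon$ under the planted prior. Conditioning on this event moves each law by at most $1/8$ in total variation. It therefore suffices to show that the unconditioned laws of the first $n$ rounds have KL divergence at most $1/8$.

**Step 4: the information bound.** Fix the internal randomness of the policy. Let $P_0$ be the null law of the first $n$ rounds, and let $P_{ij}$ be the law when $j\to i$ is planted. Suppose arm $i$ is pulled $p_i$ times in these rounds. Let $X_i$ have the row $(N_j(t)/T)_{j:(j\to i)\in F}$ for each such round $t$, and let $x_{ij}$ be its column $j$.

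First suppose that the sequence of pulls is fixed. The rewards of different arms are then independent. Those of arm $i$ are Gaussian with covariance $\Sigma_i=\mathrm{Id}+\sigma^2X_iX_i^\top$, and planting shifts their mean by $4\epsilon x_{ij}$. So the divergence is $8\epsilon^2x_{ij}^\top\Sigma_i^{-1}x_{ij}$.

For an adaptive policy, the conditional law of each reward given the past is the same as if the pulls had been fixed. The two covariances are equal, so each conditional divergence depends only on the pulls and not on the observed rewards. The chain rule thus gives
$$\mathrm{KL}(P_0\|P_{ij})=8\epsilon^2\,\mathbb E_0\big[x_{ij}^\top\Sigma_i^{-1}x_{ij}\big].$$
Summing over $j$ gives $8\epsilon^2\,\mathbb E_0\,\mathrm{tr}(X_i^\top\Sigma_i^{-1}X_i)=8\Lambda^2\,\mathbb E_0D(\sigma X_i)$.

The rows of $X_i$ are non-decreasing. Their $\ell_1$ norms are at most $\ell_i=\sum_{j:(j\to i)\in F}N_j(n+1)/T$. We have $\sum_ip_i\le n$ and $\sum_i\ell_i\le dn/T$. By Lemma 4 and Hölder's inequality, on every history,
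$$\sum_iD(\sigma X_i)\le2\sigma^{2/3}\sum_ip_i^{1/3}\ell_i^{2/3}\le2n\Big(\frac{\sigma d}T\Big)^{2/3}.$$
Since $|F|=|J|d$, convexity bounds the divergence to the planted mixture by
$$\frac1{|F|}\sum_{(j\to i)\in F}\mathrm{KL}(P_0\|P_{ij})\le\frac{16\Lambda^{4/3}n^{5/3}}{\rho_FT^{4/3}}\le\frac{16}{20^{5/3}}<\frac18 .$$
Lemma 3(a) gives $\Re^*=\Omega(n)=\Omega(\min\{T,\rho(G^+)^{3/5}T^{4/5}/\ln K\})$.

**Step 5: the intercept term.** Let $F$ be a single edge of $G^+$, with known entry $1/2$. Make the $K'\ge K/3$ arms outside it spare. Put $n=\lfloor(KT^2)^{1/3}/6\rfloor$ and $\epsilon=n/T$. In the null instance all spare intercepts are $\kappa(1/2-\epsilon)$. The planted prior raises a uniformly chosen one to $\kappa(1/2+\epsilon)$. The average divergence over the first $n$ rounds is at most $n\epsilon^2/(2K')<1/2$. Step 2 and Lemma 3(a) give $\Re^*=\Omega(n)$. ∎

Negative edges give lower bounds through the one-way door.

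**Theorem 5.** *Suppose that all edges of $G$ are labeled $-$. Then $\Re^*(G)=\Omega(\Delta^{1/3}T^{2/3}+\sqrt{KT})$. If $G$ is not postponable, then also $\Re^*(G)=\Omega(T^{4/5})$.*

*Proof.* The term $\sqrt{KT}$ is the classical bound for $A=0$ (Lattimore and Szepesvári, 2020, Theorem 15.2).

For the other bounds, the first group is a set of in-neighbors $j\ne i$ of one arm $i$. Set $A_{ij}=-1$ for them, set $b_i=0$, and give the remaining second-group arms intercept $-1$. Unspecified entries of $A$ are zero. The second-group pulls then earn at most $-I/T$ in total. As before, $\epsilon=n/T$.

For the first bound, take $\Delta$ in-neighbors and $n=\lfloor(\Delta T^2)^{1/3}/6\rfloor$. If they all have intercept $-\epsilon$, the regret is at least $\epsilon(T-z)+I/T$. If a uniformly chosen one has intercept $\epsilon$ instead, the regret is at least $\epsilon z$. The average divergence up to the $n$-th first-group pull is at most $2n\epsilon^2/\Delta<1/2$. Apply Lemma 3(b) with $\eta=1/3$.

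For the second bound, take a single in-neighbor $j$ that has a loop. Put $n=\lfloor T^{4/5}/2\rfloor$ and $b_j=\epsilon$. If $A_{jj}=0$, the regret is at least $\epsilon z$. If $A_{jj}=-4\epsilon$, then
$$V\le f(y)-I/T,\qquad f(y)=\epsilon y-2\epsilon y(y-1)/T,$$
and $f(y)$ is attained by playing $i$ before $j$. For $y\ge T/2$ we have $f(y+1)-f(y)\le-\epsilon$. So the regret is at least $I/T+\epsilon(\lfloor T/2\rfloor-z)_+$. The divergence up to the $n$-th pull of $j$ is at most $\frac n2(4\epsilon n/T)^2\le1/4$. Apply Lemma 3(b) with $\eta=1/9$. ∎

Theorems 1, 2, 4 and 5 together give the classification.

**Corollary 1.** *Let $G$ be a signed influence graph on $K\ge3$ arms.*

1. *If $G$ is postponable, then $\Re^*(G)=\tilde\Theta(\Delta^{1/3}T^{2/3}+\sqrt{KT})$.*
2. *If $G$ is fixed and not postponable, then $\Re^*(G)=\Theta(T^{4/5})$.*
3. *If $G=G^+$ has an edge, then $\Re^*(G)=\tilde\Theta(\min\{T,\rho(G)^{3/5}T^{4/5}+K^{1/3}T^{2/3}\})$.*

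*The constants in parts 1 and 3 are absolute.*

## 6 Two Arms with Arbitrary Linear Constraints

Prior knowledge may also tie entries of $A$ to each other, as it does for restless drift. For two arms we can treat all such knowledge. Let $\mathcal A\subseteq[-1,1]^{2\times2}$ be a fixed nonempty convex polytope, and put
$$\alpha_1=\tfrac12(A_{11}+A_{22})-A_{21},\qquad\alpha_2=\tfrac12(A_{11}+A_{22})-A_{12}.$$
Appendix A shows that $\alpha_i/T$ acts as a penalty for each pair of rounds in which arm $i$ precedes the other arm. We need three definitions.

- Arm 1 is *committing* if some $A\in\mathcal A$ has $\alpha_1>0$ and $\alpha_2\ge0$. The definition for arm 2 is symmetric.
- $A_{11}$ is *determined* by a set of entries if any two matrices of $\mathcal A$ that agree on those entries also agree on $A_{11}$. By convexity, $A_{11}$ is then an affine function of them on $\mathcal A$.
- When no arm is committing, the *threshold set* $\mathcal C(A)$ is $\{A_{11}-A_{12}\}$ if $\alpha_1>\alpha_2$, and $\{A_{21}-A_{22}\}$ if $\alpha_1<\alpha_2$. If $\alpha_1=\alpha_2$, it is the nonempty interval $[A_{11}-A_{12},\,A_{21}-A_{22}]$.

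**Theorem 6.** *We have $\Re^*(\mathcal A)=\tilde\Theta(T^e)$, with constants depending on $\mathcal A$, where $e$ is given below. If only one arm is committing, it is named arm 1.*

| Row | Committing arms | Condition | $e$ |
|---|---|---|---|
| 1 | both | $A_{11}-A_{22}$ is not constant on $\mathcal A$ | $4/5$ |
| 2 | both | $A_{11}-A_{22}$ is constant on $\mathcal A$ | $2/3$ |
| 3 | one | $A_{11}$ is not determined by $A_{12},A_{22},A_{21}$ | $4/5$ |
| 4 | one | $A_{11}$ is determined by $A_{12},A_{22},A_{21}$, but not by $A_{12},A_{22}$ | $3/4$ |
| 5 | one | $A_{11}$ is determined by $A_{12},A_{22}$ | $2/3$ |
| 6 | none | the sets $\mathcal C(A)$ have no common point | $2/3$ |
| 7 | none | they have a common point, and $\alpha_1=\alpha_2=0$ for some $A$ | $1/2$ |
| 8 | none | they have a common point, and $\alpha_1=\alpha_2=0$ for no $A$ | $1/3$ |

All five exponents occur in one family of decreasing rewards. Let $A_{11}=-p$ and $A_{21}=-q$, and let the second column be zero.

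| Constraint | $e$ |
|---|---|
| $q=0$, $p\in[1/2,1]$ | $1/3$ |
| $q=0$, $p\in[0,1]$ | $1/2$ |
| $p=0$, $q\in[0,1]$ | $2/3$ |
| $q=p+1/2$, $p\in[0,1/2]$ | $3/4$ |
| $p,q\in[0,1]$ | $4/5$ |

**Overview of the proof.** A learner with regret $n$ can afford about $n$ trial pulls of a committing arm, and it needs accuracy $n/T$. Those pulls measure the arm's current mean to within $n^{-1/2}$, its effect on the other arm to within $\sqrt T/n$, and its own slope to within $T/n^{3/2}$. Equating these with $n/T$ gives the exponents $2/3$, $3/4$ and $4/5$. In rows 7 and 8, the current means determine an optimal action, so no extrapolation is needed. The full proof is in Appendix A.

## 7 Discussion

Among isolated arms, the direction of the drift separates the easy problems from the hard ones. With cross drift this is no longer so. On the complete graph the rising and rotting problems are even equivalent, since subtracting $1$ from all entries of $A$ only adds a known trend in time. What matters is whether the learner must make a costly commitment, and which parameters it must know before making it.

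Two statistical questions remain open. For graphs that are not postponable and have edges labeled $-$, we determine the exponent of $T$, but not in general the dependence on the graph. For three or more arms, we do not know whether polytopes give only finitely many exponents. In addition, Algorithms 1 and 3 must compute an optimal sequence, and we do not claim that this can be done efficiently.

## A Proofs for Section 6

Constants in this appendix may depend on $\mathcal A$. The upper bounds in rows 1 and 3 follow from Theorem 1, applied to the complete graph.

### A.1 The value of a continuation

Suppose $H$ rounds remain. Let $\delta$ be the current mean of arm 1 minus that of arm 2, and put
$$h=\frac{H-1}T,\quad w=\alpha_1-\alpha_2,\quad\gamma=\min(\alpha_1,\alpha_2),\quad v=\delta+\frac h2(A_{11}-A_{22}),\quad\psi=v+\gamma h .$$
If $w\ge0$, then $\psi=\delta+(A_{11}-A_{12})h$.

Consider a continuation with $y$ pulls of arm 1 and $z=H-y$ pulls of arm 2. Let $I_{12}$ count the pairs with arm 1 before arm 2, and let $I_{21}=yz-I_{12}$. In (1), substitute $\binom y2=\frac{y(H-1)}2-\frac{yz}2$, and likewise for $z$. Up to a term that does not depend on the continuation, its value is $-zv-(\alpha_1I_{12}+\alpha_2I_{21})/T$. This equals
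$$g(z)-\frac{|w|I}T,\qquad\text{where}\quad g(z)=-zv-\frac{\gamma z(H-z)}T=-z\psi+\frac{\gamma z(z-1)}T .\tag{3}$$
Here $I$ counts the *wrongly ordered* pairs: $I=I_{12}$ if $w\ge0$, and $I=I_{21}$ otherwise.

A *word* is a finite sequence of arms. Its *cost* is the best value of a continuation minus the best value of a continuation that starts with the word. The costs of consecutive words add up to the regret. By Lemma 1, inserting $k$ pulls into a word raises its cost by at most $4k$.

If arm 1 is not committing, there is a constant $C_0$ such that
$$\gamma\le0\quad\text{and}\quad w\le C_0|\gamma|\qquad\text{on }\mathcal A\cap\{w\ge0\}.\tag{4}$$
Indeed, each vertex of this polytope has either $\alpha_2<0$ or $\alpha_1=\alpha_2=0$. So for a large $C_0$ the linear inequality $w\le-C_0\alpha_2$ holds at all vertices, and hence everywhere.

### A.2 No committing arm

Write $\mathcal C(A)=[c^-,c^+]$.

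**Lemma 5.** *Suppose no arm is committing.*

*(a) For $c\in\mathcal C(A)$, a pull of arm 2 costs $O((\delta+ch)_+)$, and a pull of arm 1 costs $O((-\delta-ch)_+)$.*

*(b) Fix $A$ and $x>0$. A pull of arm 2 costs $\Omega(1)$ if $\delta+c^-h\ge x$, and a pull of arm 1 costs $\Omega(1)$ if $\delta+c^+h\le-x$.*

*Proof.* By symmetry let $w\ge0$. Then $g$ is concave, with first increment $-\psi$. So a pull of arm 2 costs exactly $\psi_+=(\delta+c^-h)_+$. If $w=0$, the same argument applies to arm 1.

Let $w>0$, so that $c^-=c^+$. A pull of arm 1 costs
$$\max_zg(z)-\max_{z<H}\big(g(z)-wz/T\big).\tag{5}$$
This is zero if $\psi\ge0$. If $\psi<0$, a maximizer $z^*\ge1$ of $g$ satisfies
$$0\le g(z^*)-g(z^*-1)=|\psi|-2|\gamma|(z^*-1)/T.\tag{6}$$
Taking $z=z^*-1$ in (5) and using (4) bounds the cost by $(1+C_0/2)|\psi|$. This proves (a).

For (b), let $\psi\le-x$ and $z<H$. If $z\ge xT/8$, then $wz/T\ge wx/8$. Otherwise $g(z+1)-g(z)\ge x/2$, since $|\gamma|\le2$. So (5) is at least $\min\{wx/8,x/2\}$. ∎

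**Lower bound in row 6.** Compact intervals with no common point include a disjoint pair, say with $c^+(A')<c^-(A)$. Use the same $b$ for both matrices, with $b_2-b_1$ midway between these two numbers. Let $n=\lfloor T^{2/3}/2\rfloor$. During the first $n$ rounds, $\delta$ and $h$ change by $o(1)$. By Lemma 5(b), each pull of arm 2 then costs $\Omega(1)$ under $A$, and each pull of arm 1 costs $\Omega(1)$ under $A'$. The divergence is at most $\frac n2(2n/T)^2\le1/4$. Testing which arm is pulled more often gives regret $\Omega(n)$.

**Lower bound in row 7.** Fix $A$ with $\alpha_1=\alpha_2=0$, and vary $b_1$ so that initially $v=\pm\frac12T^{-1/2}$. By (3), the regret is $|v|$ times the number of pulls of the worse arm. The divergence is at most $1/2$, so the regret is $\Omega(\sqrt T)$.

**Lower bound in row 8.** Here $\gamma<0$ on all of $\mathcal A$, so $\gamma\le-\gamma_0$ for a constant $\gamma_0>0$. Fix $A$, with $w\ge0$ by symmetry. Put $\epsilon=T^{-1/3}$ and $n=\lfloor\epsilon T/32\rfloor$. Choose $b_1=-b_2$ so that initially $\psi=0$. For a second instance, raise $b_2$ by $\epsilon$. Both are allowed, since $-2\le A_{11}-A_{12}\le1$.

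In the first instance, $z\ge n$ gives regret at least $\gamma_0n(n-1)/T$. In the second, $\max g\ge\epsilon^2T/8-1$, while $z<n$ gives $g(z)\le\epsilon^2T/32$. The divergence up to the $n$-th pull of arm 2 is at most $n\epsilon^2/2<1/2$. So the regret is $\Omega(T^{1/3})$.

**Upper bounds in rows 7 and 8.** Let $c$ lie in every $\mathcal C(A)$. Add the known bonus $ch$ to the reward of arm 1. The modified means are linear in $(b,A,c)\in\mathbb R^7$, with known bounded features. Run the algorithm OFUL on them, and let $r_t$ be its one-round regret in the modified means.

We use the following guarantee (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11, combined as in the proof of their Theorem 3). In fixed dimension, with bounded parameters and features, sub-Gaussian noise and history-dependent action sets, OFUL has $\sum_tr_t^2=O(\ln^2T)$ with probability $1-1/T$.

By Lemma 5(a), round $t$ costs $O(r_t)$. Cauchy–Schwarz gives $\tilde O(\sqrt T)$, which proves row 7.

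For row 8, let $\epsilon=T^{-1/3}$. The rounds with $r_t>\epsilon$ cost $O(\sum_tr_t^2/\epsilon)=\tilde O(T^{1/3})$. Consider the other rounds that have positive cost, and assume $w\ge0$. A pull of arm 2 raises $\psi$ by $2|\gamma|/T$, and a pull of arm 1 raises it by $w/T$. So $\psi$ never decreases.

- Such a pull of arm 2 has $0<\psi\le\epsilon$. There are $O(\epsilon T)$ of them, and each costs at most $\epsilon$. If $w=0$, the same holds for arm 1 by symmetry.
- If $w>0$, such a pull of arm 1 has $-\epsilon\le\psi<0$. There are at most $1+\epsilon T/w$ of them. By (6), $z^*=O(\epsilon T)$. Outside the last $O(\epsilon T)$ rounds we have $z^*<H$, so (5) is at most $wz^*/T=O(w\epsilon)$. In those last rounds, each such pull costs $O(\epsilon)$.

The total is $O(\epsilon^2T)=O(T^{1/3})$.

### A.3 Lower bounds with a committing arm

Let $\epsilon=n/T=o(1)$. Arm 1 is the first group in Lemma 3. All instances below have $|b_1-b_2|\le1+o(1)$, so their intercepts can be chosen in $[-1,1]$.

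**Both arms committing.** Averaging two witnesses gives $A^0\in\mathcal A$ with $\gamma>0$. Take two instances whose matrices are within $O(\epsilon)$ of $A^0$, and whose initial values of $v$ are $\epsilon$ and $-\epsilon$. By (3), their regrets are at least $\epsilon z+\gamma yz/T$ and $\epsilon y+\gamma yz/T$. So they form a fork.

We can always obtain such a pair by using $A^0$ and varying $b_1$. The divergence over $n$ rounds is $O(n\epsilon^2)$, which allows $n=\Theta(T^{2/3})$.

In row 1, choose $A^1,A^2\in\mathcal A$ with different values of $A_{11}-A_{22}$. Use a common $b$ and the matrices $(1-s)A^0+sA^k$, $k=1,2$, for a suitable $s=\Theta(\epsilon)$. The divergence is $O(n(\epsilon n/T)^2)$, which allows $n=\Theta(T^{4/5})$.

**One committing arm.** Some $A^0\in\mathcal A$ has $\alpha_1>0$ and $\alpha_2=0$. Matrices of $\mathcal A$ within $O(\epsilon)$ of it have $w=\Omega(1)$ and $-O(\epsilon)\le\gamma\le0$, because arm 2 is not committing. Take two such instances, with initial values $\psi=\epsilon$ and $\psi=-\epsilon$.

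By (3), the first has regret at least $\epsilon z$. In the second, $\epsilon z-O(\epsilon z^2/T)\le g(z)\le\epsilon z$. For a small constant $\eta$ we therefore have $\max g\ge3\eta\epsilon T$, and the regret is at least $\eta I/T+\epsilon(3\eta T-z)_+$. So the pair forms a one-way door.

Using $A^0$ and varying $b_1$ gives divergence $O(n\epsilon^2)$ up to the $n$-th pull of arm 1. This allows $n=\Theta(T^{2/3})$.

In rows 3 and 4, choose $A^1,A^2\in\mathcal A$ with equal second columns and different $A_{11}$. Mix them with $A^0$ as above, with a common $b$. Up to the $n$-th pull of arm 1, all means differ by $O(\epsilon n/T)$. So the divergence is $O(n^4/T^3)$, which allows $n=\Theta(T^{3/4})$.

In row 3 we may also take $A^1_{21}=A^2_{21}$. Then only the $n$ pulls of arm 1 are informative. The divergence is $O(n^5/T^4)$, which allows $n=\Theta(T^{4/5})$.

### A.4 Upper bounds in rows 2, 4, 5 and 6

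Let $R=T^{3/4}$ in row 4, and $R=T^{2/3}$ otherwise. Let $q=\lceil CR\ln T\rceil$ for a large constant $C$.

The learner keeps a set $U$ of candidate matrices, initially $\mathcal A$, and works in phases. We show that each phase costs $\tilde O(R)$, and that it either ends the game or halves a diameter of $U$. Each estimate below fails with probability $O(T^{-2})$, so failures add $O(1)$ to the regret.

A phase starts with $q$ pulls of each arm. These estimate the current $\delta$ to within $O(R^{-1/2}+q/T)=\tilde O(R/T)$. By (3), treating the estimate as exact changes the cost of any word by $\tilde O(R)$. We do so, and write $g_A$ for the resulting function $g$ of $A\in U$.

Call $U$ *ordered* if $w$ does not take both strict signs on it. In that case, name the arms for the rest of the game so that $w\ge0$ on $U$. Then $g_A$ does not depend on $A_{21}$.

Let $\epsilon$ be the larger of $R/T$ and the $\|\cdot\|_\infty$-diameter of $U$, ignoring the entry $A_{21}$ if $U$ is ordered. Put $n=6\lceil R/\epsilon\rceil$, so that $\epsilon n=O(R)$. Across $U$, the value of $\gamma$ varies by at most $2\epsilon$, and each increment $g_A(z+1)-g_A(z)$ varies by at most $3\epsilon$. If $U$ is not ordered, then $|w|\le2\epsilon$ on $U$.

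**Step 1: the increments.** Let $z^-$ and $z^+$ be the smallest and largest integers that maximize some $g_A$, $A\in U$. We claim that either a constant continuation is optimal for all of $U$, in which case we play it, or every $A\in U$ satisfies
$$g_A(z+1)-g_A(z)\ge-4\epsilon\ \text{ for }z<z^+,\qquad g_A(z+1)-g_A(z)\le4\epsilon\ \text{ for }z\ge z^-.\tag{7}$$

If all $g_A$ are concave, (7) follows by comparing with the functions that are maximized at $z^+$ and $z^-$.

Otherwise some $A\in U$ has $\gamma>0$. Then we are in row 2, so $v$ is the same for all of $U$. If $\gamma\ge0$ throughout $U$, the sign of $v$ gives an optimal constant continuation. If not, then $|\gamma|\le2\epsilon$ on $U$, and all increments are within $2\epsilon$ of $-v$. When $|v|>2\epsilon$, a constant continuation is again optimal. When $|v|\le2\epsilon$, (7) holds.

Let $z_A$ maximize $g_A$. By (7), moving $z_A$ upward without passing $z^+$, or downward without passing $z^-$, loses at most $4\epsilon$ per step.

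**Step 2: a cheap word.** Write $(i)^k$ for $k$ pulls of arm $i$. Each word below costs $O(\epsilon n)=O(R)$ for every $A\in U$.

*Suppose $U$ is not ordered.*

- If $z^+\le2n$ or $z^-\ge H-2n$, finish with any continuation that has $z=z^-$. It has $|z-z_A|\le2n$ and $I\le2nT$.
- Otherwise play $(2)^n(1)^n$. Complete it in the right order for $A$, with $z$ the point of $[n,H-n]$ nearest to $z_A$. Then $|z-z_A|\le n$ and $I\le2nT$.

*Suppose $U$ is ordered.*

- If $z^+-z^-\le2n$, finish with $(2)^{z^-}(1)^{H-z^-}$. It has $|z-z_A|\le2n$ and $I=0$.
- Otherwise, if arm 1 is committing, play $(2)^{z^-+n}$. Complete it with $z=\max(z_A,z^-+n)$ and $I=0$.
- Otherwise play $(2)^{z^-+n}(1)^n$. Complete it with $z$ the point of $[z^-+n,z^+-n]$ nearest to $z_A$, so that $I\le n(z^+-z^--1)$. By (7), the increments at $z^-$ and $z^+-1$ differ by at most $8\epsilon$. That is, $2|\gamma|(z^+-z^--1)/T\le8\epsilon$. By (4), $wI/T\le4C_0\epsilon n$.

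**Step 3: measuring.** If the word does not end the game, we insert $O(q)$ pulls into it, at a cost of $O(q)$. Such a word contains a run $(2)^n$. Turn the first half of this run into $\mathrm{Probe}(\{1,2\},q,\frac n2e_2)$. Since $R^{3/2}\ge T$, this estimates the second column of $A$ with standard deviation
$$\frac{2T}n\sqrt{\frac6q}\le\frac{\epsilon}{\sqrt{C\ln T}} .$$
If the word contains a run $(1)^n$, estimate the first column in the same way.

It remains to treat an ordered $U$ with arm 1 committing. In rows 2 and 5, $A_{11}$ is an affine function of the second column, which we have measured.

In row 4 we also need $A_{21}$. Use the second half of the run $(2)^n$ as the three blocks of $\mathrm{Probe}(\{2\},n/6,qe_1)$. Here $T/R^{3/2}=\sqrt{R/T}\le\sqrt\epsilon$, so the estimate of $A_{21}$ has standard deviation
$$\frac Tq\sqrt{\frac{36}n}\le\frac{\sqrt6\,\epsilon}{C\ln T}.$$
Again $A_{11}$ is an affine function of the measured entries.

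Intersect $U$ with the resulting confidence intervals. For $C$ large enough, the relevant diameter becomes at most $\epsilon/2$. Once $\epsilon=R/T$ we have $n>T$, and the phase ends the game. So there are $O(\ln T)$ phases, and the regret is $\tilde O(R)$. This completes the proof of Theorem 6. ∎
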